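# Rough Sets and Learning of Lambek Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buszkowski [5] proved that, for classical categorial grammars, the lower and the upper approximation of a language can be computed from a finite sample. He left the case of Lambek grammars open. We extend his theorem to the non-associative and the associative product-free Lambek calculus. In particular, given $k$ and a finite set of strings, one can compute finitely many $k$-valued Lambek grammars compatible with the sample, such that the language of every compatible $k$-valued grammar includes one of their languages. Both approximations are therefore decidable, although these classes are not learnable from strings.

## 1. Introduction

In Gold's model [10], a learner receives growing finite samples of an unknown language and must eventually settle on a correct grammar from a class $\mathcal G$. Success in the limit says little about what a single sample $D$ reveals. Following Pawlak [16], Buszkowski [5] described this information by two sets. The *lower approximation* contains the expressions generated by all grammars from $\mathcal G$ compatible with $D$. The *upper approximation* contains those generated by at least one of them.

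The main theorem of [5] (Theorem 5.1, with its string version, Theorem 5.3) computes both sets for classical categorial grammars. It uses the unification procedure of Buszkowski and Penn [6], which replaces the infinitely many compatible grammars by finitely many most general ones. The paper closes with the problem of doing the same for variants of the Lambek calculus.

Unification of types does not suffice there. An argument need only derive the type which a functor expects, and identifying the two types leads to conclusions which the sample does not justify. Moreover, $k$-valued classical grammars are learnable from strings [11], whereas even rigid Lambek grammars are not, in either the associative [9] or the non-associative [1] calculus.

The known positive results use richer data. Bonato and Retoré [3] learn from proof frames, to which ordinary unification applies. Béchet and Foret [2] learn $k$-valued non-associative grammars from generalized functor-argument structures. We know of no earlier algorithm for the lower approximation, or for the minimal compatible languages, when the data are strings. Since types may be arbitrarily large, the definition only shows that the lower approximation has a recursively enumerable complement.

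In this paper we prove Buszkowski's theorem for both Lambek calculi, with his types and with plain strings as data. It covers the $k$-valued grammars for every $k$, with no bound on the size, order or arity of types. The theorem of [5] is the classical case of our Theorem 5.1. The new ingredient is a substitute for the most general unifier. A sample yields finite systems of sequents with unknown types, and we show that every solvable system has a computable solution whose language is the least possible.

Section 2 presents the calculi. Section 3 defines the approximations and the systems of sequents, and section 4 solves these systems. Section 5 gives the main theorem and its consequences. It also gives a lower approximation which is not context-free, as requested in [5].

## 2. Formal grammars

*Types* are built from *atoms* by $\backslash$ and $/$. The atoms are the constant $S$ and infinitely many variables. Substitutions fix $S$. To treat both directions $d\in\{+,-\}$ at once, we write
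$$A\to_+B=B/A,\qquad A\to_-B=A\backslash B,\qquad \Gamma\circ_+\Delta=(\Gamma,\Delta),\qquad \Gamma\circ_-\Delta=(\Delta,\Gamma).$$
We also use $\circ_d$ for concatenation of strings. Arrows associate to the right, and $\circ_d$ to the left. Every type has a unique form $A_1\to_{d_1}\cdots A_n\to_{d_n}p$, with $p$ an atom and $n\ge0$. We call $p$ its *target* and $d_1\ldots d_n$ its *frame*.

The Lambek calculus has the axioms $A\Rightarrow A$ and the rules
$$(\mathrm L)\ \frac{\Delta\Rightarrow A\qquad\Gamma[B]\Rightarrow C}{\Gamma[(A\to_dB)\circ_d\Delta]\Rightarrow C},\qquad\qquad(\mathrm R)\ \frac{\Gamma\circ_dA\Rightarrow B}{\Gamma\Rightarrow A\to_dB}.$$
Antecedents are nonempty. They are binary trees of types in the non-associative calculus **NL**, and sequences of types in the associative calculus **L**. Both calculi admit cut and are decidable [14, 15]. Provability is preserved by substitution, and (R) is invertible.

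We write $A\le B$ if $A\Rightarrow B$ is provable. With respect to this preorder, $A\to_dB$ is antitone in $A$ and monotone in $B$. For the classical calculus **AB**, we count $A\Rightarrow B$ as provable just when $A=B$.

Fix a finite lexicon $\Sigma$. A *grammar* $G$ is a finite relation between words of $\Sigma$ and types. It is *$k$-valued* if each word has at most $k$ types, and *rigid* if it is 1-valued. The class of $k$-valued grammars is denoted by $\mathcal G_k$. The *language* of $G$ in **L** consists of the strings $v_1\ldots v_m$ such that $A_1,\ldots,A_m\Rightarrow S$ is provable for some $A_i$ with $(v_i,A_i)\in G$.

For **AB** and **NL** we also use *f-structures*. Every word is an f-structure. If $X,Y$ are f-structures, so are $X*_+Y=(XY)_1$ and $X*_-Y=(YX)_2$, with *functor* $X$ and *argument* $Y$. Types are assigned as follows:

- $v\mapsto_GA$ if $(v,A)\in G$;
- if $X\mapsto_GA\to_dB$, $Y\mapsto_GC$ and $C\le A$, then $X*_dY\mapsto_GB$.

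The *f-language* is $L_f(G)=\{X:X\mapsto_GS\}$. Erasing indices gives *p-structures* and the *p-language*. Erasing brackets as well gives the string language.

For **AB** these are the definitions of [5]. For **NL** the f-structures are those of [2], and the next lemma shows that the p-language and the string language are the usual ones. The lemma is known in essence [12, 2]. Define $\Gamma\triangleright A$ by the clauses: $A\triangleright A$; if $\Gamma\triangleright A\to_dB$, $\Delta\triangleright C$ and $C\le A$, then $\Gamma\circ_d\Delta\triangleright B$.

**Lemma 2.1.** The following hold in **NL**.

(a) $\Gamma\Rightarrow B$ is provable iff $\Gamma\triangleright A$ for some $A\le B$.

(b) For an atom $p$, $A\le p$ iff $A=p$. Further, $A\le C\to_dB$ iff

- (i) $A=A'\to_dB'$ with $C\le A'$ and $B'\le B$, or
- (ii) $C=C'\to_{-d}B'$ with $A\le C'$ and $B'\le B$.

(c) If $A\le B$, then the target of $A$ occurs in $B$.

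**Proof:**
In (a), the 'if' part follows by cut. For the converse, use induction on cut-free proofs. Axioms are trivial. For (L), the left premise gives $(A\to_dB)\circ_d\Delta\triangleright B$, and we put this tree in place of the leaf $B$.

For (R), we have $\Gamma\circ_dA\triangleright B'$ with $B'\le B$. Either $\Gamma\triangleright A'\to_dB'$ with $A\le A'$, or $A=C\to_{-d}B'$ and $\Gamma\triangleright C'$ with $C'\le C$. In both cases the type obtained for $\Gamma$ derives $A\to_dB$.

The first claim of (b) holds because no rule has the conclusion $A\Rightarrow p$. For the second, apply (a) to $A\circ_dC\Rightarrow B$. Part (c) follows from (b) by induction on $B$. □

For **L** we need a standard decomposition (cf. [13, Lemmas 5.18 and 5.19]).

**Lemma 2.2.** $\Gamma\Rightarrow S$ is provable in **L** iff $\Gamma=A\circ_{d_1}\Delta_1\cdots\circ_{d_n}\Delta_n$, where $A=A_1\to_{d_1}\cdots A_n\to_{d_n}S$ and all $\Delta_i\Rightarrow A_i$ are provable.

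**Proof:**
For 'if', apply (L) $n$ times. For 'only if', use induction on cut-free proofs. An axiom gives $n=0$. Otherwise the last rule is (L), and we decompose its right premise. If the type replaced by the rule is the distinguished type $A$, the new type becomes distinguished. If it lies in $\Delta_i$, apply the same rule to $\Delta_i\Rightarrow A_i$. □

Interpret types in the free group on the atoms: $[p]=p$, $[B/A]=[B][A]^{-1}$ and $[A\backslash B]=[A]^{-1}[B]$. Sequences are interpreted by products. Provable sequents $\Gamma\Rightarrow A$ satisfy $[\Gamma]=[A]$. The *count* $\#\Gamma$ is the image of $[\Gamma]$ in the free abelian group on the atoms, written additively.

Pentus [17] proved that, in the associative Lambek calculus with product, two types $A,B$ with $[A]=[B]$ have a common upper bound. The product is easily removed.

**Lemma 2.3.** If $[A]=[B]$, one can compute a product-free type $C$ such that $A\le C$ and $B\le C$ in **L**.

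**Proof:**
For each type $E$ with products, define a product-free type $E^{\uparrow}$ and a nonempty product-free sequence $E^{\downarrow}$. Atoms are unchanged. Put
$$(E\cdot F)^{\downarrow}=E^{\downarrow},F^{\downarrow},\qquad(E\cdot F)^{\uparrow}=S/(F^{\uparrow}\backslash(E^{\uparrow}\backslash S)),\qquad(E/F)^{\uparrow}=E^{\uparrow}/F^{\downarrow},$$
where $E/(B_1,\ldots,B_n)$ abbreviates $(\cdots(E/B_n)\cdots)/B_1$. If $E^{\downarrow}=\Gamma,E'$, put $(E/F)^{\downarrow}=\Gamma,E'/F^{\uparrow}$. Treat $\backslash$ symmetrically.

By induction, $E^{\downarrow}\Rightarrow E$ and $E\Rightarrow E^{\uparrow}$ are provable. So if $E$ is Pentus's upper bound, $E^{\uparrow}$ is another one, and by cut elimination the proofs need no product. Since **L** is decidable, $C$ can be found by search. □

## 3. Learning grammars

Fix a calculus and a kind of *expressions*: f-structures, p-structures or strings for **AB** and **NL**, and strings for **L**. Let $L(G)$ be the corresponding language of $G$. A *sample* is a nonempty finite set $D$ of expressions. For a class $\mathcal G$ of grammars, put
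$$\mathrm{LA}^{\mathcal G}(D)=\bigcap\{L(G):G\in\mathcal G,\ D\subseteq L(G)\},\qquad\mathrm{UA}^{\mathcal G}(D)=\bigcup\{L(G):G\in\mathcal G,\ D\subseteq L(G)\}.$$
These are the sets $\mathrm{LA}^{\mathcal G}(L,D)$ and $\mathrm{UA}^{\mathcal G}(L,D)$ of [5], which do not depend on the searched language $L$. An empty intersection is the set of all expressions.

We now describe the finitely many ways in which a grammar can account for $D$. An *analysis* of $D$ begins with the following choice.

- For **AB** and **NL**, choose an f-structure over each member of $D$ (the member itself, if it is an f-structure). Every substructure has the form $v*_{d_1}Y_1\cdots*_{d_i}Y_i$, associated to the left. We say that it has *head* $v$ and $i$ arguments. The *frame* of a word occurrence is the sequence $d_1\ldots d_i$ for the largest substructure which it heads. Heads of whole structures are *main* occurrences.
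- For **L**, write each string of $D$ as $v\circ_{d_1}u_1\cdots\circ_{d_n}u_n$, with a word $v$ and nonempty strings $u_i$. This occurrence of $v$ is *main* and has frame $d_1\ldots d_n$. All other occurrences have the empty frame.

Next, partition the occurrences of each word into classes, called *entries*. In each entry $e$, all frames must be prefixes of a longest one, $d_1\ldots d_n$, and every main occurrence must have this longest frame. This completes the analysis. Put
$$T_e=x_{e,1}\to_{d_1}\cdots x_{e,n}\to_{d_n}y_e.$$
Here $y_e=S$ if $e$ contains a main occurrence. All other $y_e$, and all *argument variables* $x_{e,i}$, are distinct variables. The *tail* $T_{e,i}$, for $0\le i\le n$, results from $T_e$ by deleting the first $i$ arguments.

Let $H$ be the grammar which assigns $T_e$ to the word of $e$, for each $e$. Let $\Phi$ consist of the following sequents.

- For **AB** and **NL**: the sequent $T_{e',j}\Rightarrow x_{e,i}$, for each substructure $X*_dY$ in which $X$ has its head in $e$ and $i-1$ arguments, and $Y$ has its head in $e'$ and $j$ arguments.
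- For **L**: the sequent $T_{e_1},\ldots,T_{e_m}\Rightarrow x_{e,i}$, for each chosen string $u_i$, where $e$ contains the main occurrence and $e_1,\ldots,e_m$ contain the successive occurrences in $u_i$.

We call $(H,\Phi)$ a *scheme* for $D$. There are finitely many schemes for $D$, and they can be listed effectively.

A *solution* of the scheme is a substitution $\tau$ which makes all sequents of $\Phi$ provable. It is *separating* if $T_e\tau\ne T_{e'}\tau$ for distinct entries $e,e'$ of the same word. A solution $\sigma$ is *least* if $L(H\sigma)\subseteq L(H\tau)$ for every solution $\tau$.

Write a compound tail $s$ as $x_s\to_{d_s}s^+$. For **AB** and **NL**, a scheme itself assigns tails to f-structures. The word of $e$ receives $T_e$. If $X$ receives $s$, $Y$ receives $t$ and $(t\Rightarrow x_s)\in\Phi$, then $X*_{d_s}Y$ receives $s^+$. Let $L_f(\Phi)$ be the set of f-structures which receive $S$. By induction on structures, it contains the f-structures of the analysis, and
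$$L_f(\Phi)\subseteq L_f(H\tau)\quad\text{for every solution }\tau.\tag{1}$$

**Lemma 3.1.** (a) If $\tau$ solves a scheme $(H,\Phi)$ for $D$, then $D\subseteq L(H\tau)$.

(b) If $D\subseteq L(G)$, then some scheme $(H,\Phi)$ for $D$ has a separating solution $\tau$ with $H\tau\subseteq G$.

**Proof:**
Part (a) follows from (1) for **AB** and **NL**, and from Lemma 2.2 for **L**.

For (b), fix a derivation in $G$ of each member of $D$. It supplies an f-structure or, by Lemma 2.2, a decomposition of the string. Put two occurrences of a word in the same entry $e$ iff they receive the same type $A_e$.

The frame of each occurrence in $e$ is a prefix of the frame of $A_e$. For a main occurrence the two frames are equal, and $A_e$ has target $S$. So we have an analysis, and $A_e$ is an instance of $T_e$. No variable is repeated in the types $T_e$, so one substitution $\tau$ satisfies $T_e\tau=A_e$ for all $e$. The sequents of $\Phi\tau$ are the conditions on arguments in the fixed derivations, hence they are provable. □

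## 4. Learning by least solutions

We show that solvability of a scheme is decidable and that every solvable scheme has a computable least solution. The two Lambek calculi need different constructions.

**The non-associative calculus.** We first isolate an invariant, which is a product-free form of the quasigroup interpretation used by Foret [8].

A type is *reduced* if it has no subtype $(A\to_{-d}B)\to_dB$. For reduced $a,b$, let $a\multimap_db$ be $c$ if $a=c\to_{-d}b$ for some $c$, and $a\to_db$ otherwise. The result is reduced. For reduced $a,b,c$, the definition gives
$$a\multimap_db=c\iff(c=a\to_db\ \text{ or }\ a=c\to_{-d}b)\iff c\multimap_{-d}b=a.\tag{2}$$

Define the *value* of a type by $|p|=p$ and $|A\to_dB|=|A|\multimap_d|B|$. A reduced type is its own value. By (2), $(c\multimap_{-d}b)\multimap_db=c$. Hence Lemma 2.1(b) yields, by induction on the total size of $A$ and $B$,
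$$A\le B\ \text{ implies }\ |A|=|B|.\tag{3}$$

A *weighting* of a scheme assigns a type $w_t$ to every tail $t$, and a type $u_t$ to every compound tail $t$, so that:

(W1) $w_S=S$, and $w_t=u_s$ whenever $(t\Rightarrow x_s)\in\Phi$;

(W2) for compound $t$, either $w_t=u_t\to_{d_t}w_{t^+}$ or $u_t=w_t\to_{-d_t}w_{t^+}$.

**Lemma 4.1.** Every scheme solvable in **NL** has a weighting. It is decidable whether a scheme has a weighting. If it has one, a weighting by reduced types can be computed.

**Proof:**
A solution $\tau$ gives the weighting $w_t=|t\tau|$, $u_t=|x_t\tau|$, by (2) and (3). Each choice of alternatives in (W2) turns the conditions into an ordinary unification problem. Finally, by (2), replacing all types of a weighting by their values gives a weighting again. □

Fix a reduced weighting. We *complete* the scheme by substituting $y'\to_+S$, with a new argument variable $y'$, for each variable $y=y_e$. For the resulting tail $t=y'\to_+S$, put $w_t=w_y$ and $u_t=w_y\multimap_-S$. All other tails keep their weights, and (W2) holds by (2).

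Now every tail is $S$ or compound. The set $L_f(\Phi)$ is unchanged, since no new variable is a succedent in $\Phi$.

**Lemma 4.2.** For the completed scheme one can compute a substitution $\sigma$ such that, for all tails $r$ and all compound tails $s$,
$$r\sigma\le x_s\sigma\ \text{ in }\mathbf{NL}\iff(r\Rightarrow x_s)\in\Phi.$$

**Proof:**
*Lifts.* For types $B'\le B$, the *lift* $R_d[B',B]$ is the operation
$$R_d[B',B](Y)=(Y\to_{-d}B')\to_dB.$$
We call $d$ its direction and $B$ its *result*. A lift is monotone, and $Y\le R_d[B',B](Y)$. By Lemma 2.1(b), $A\le R_d[B',B](Y)$ holds iff $A\le Y$ or
$$A=A_1\to_dA_2,\qquad Y\to_{-d}B'\le A_1,\qquad A_2\le B.\tag{4}$$
In case (4) we say that the lift *catches* $A$. Thus, if a type is obtained from $Y_0$ by a series of lifts, every type below it is either below $Y_0$ or caught by one of these lifts.

*Construction.* Take distinct variables $q$ and $p_t$, for compound tails $t$, which do not occur in the weighting. Put
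$$q'=q/(q\backslash q),\qquad S^\circ=q/(S\backslash q'),\qquad S^\bullet=q/(S\backslash q)=R_+[q,q](S).$$
Then $q\le q'$ and $q'\not\le q$. Also $S\le S^\bullet$, $S^\circ\le S^\bullet$ and $|S^\circ|=S$.

Let $a^\circ$ result from $a$ by replacing $S$ with $S^\circ$. Call $a^\circ$ *plain* if $a$ is reduced and contains neither $q$ nor any $p_t$. In that case $|a^\circ|=a$. The types
$$W_t=w_t^\circ,\qquad U_t=u_t^\circ,\qquad V_t=W_{t^+}$$
are plain, and (W2) remains true with $W,U$ in place of $w,u$.

We define types $C_t\ge W_t$ by recursion on the length of $t$. Put $C_S=S^\bullet$. For compound $t$, with $d=d_t$, put
$$N_t=R_+[p_t,p_t](V_t),\qquad M_t=R_+[p_t,p_t](C_{t^+}).$$
Since $V_t\le C_{t^+}$, we have $V_t\le N_t\le M_t$. So we may define the lifts
$$\alpha_t=R_d[V_t,V_t],\qquad\beta_t=R_d[N_t,M_t],\qquad\gamma_t=R_{-d}[V_t,N_t],$$
and put $C_t=\beta_t\alpha_t(W_t)$. The type $N_t$ serves as a key: $\gamma_t$ places it in the argument of $t$, and $\beta_t$ tests for it.

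For a compound tail $s$, let $t_1,\ldots,t_m$ be the compound tails with $(t_i\Rightarrow x_s)\in\Phi$. Let $B_s=S^\bullet$ if $(S\Rightarrow x_s)\in\Phi$, and $B_s=U_s$ otherwise. In the first case $U_s=S^\circ$, so always $U_s\le B_s$. Define
$$x_s\sigma=\gamma_s\,\beta_{t_1}\alpha_{t_1}\cdots\beta_{t_m}\alpha_{t_m}(B_s).$$

*The sequents of $\Phi$ become provable.* Omitting lifts can only decrease a type, and $W_{t_i}=U_s$ by (W1). Hence $\gamma_s(U_s)\le x_s\sigma$, and $C_t\le x_s\sigma$ whenever $(t\Rightarrow x_s)\in\Phi$. It suffices to show $t\sigma\le C_t$, which we do by induction on $t$.

The case $t=S$ is clear. Let $t$ be compound, $d=d_t$ and $P=\alpha_t(W_t)$. By (W2), $U_t\to_dV_t$ equals $W_t$ or $P$, so it is below $P$. Therefore
$$P\to_{-d}N_t\ \le\ (U_t\to_dV_t)\to_{-d}N_t\ =\ \gamma_t(U_t)\ \le\ x_t\sigma.$$
Also $t^+\sigma\le C_{t^+}\le M_t$. Consequently
$$t\sigma=x_t\sigma\to_dt^+\sigma\ \le\ (P\to_{-d}N_t)\to_dM_t=C_t.$$

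*No other sequent becomes provable.* We need two claims.

**Claim 1.** For no tail $r$ is $r\sigma$ below a plain type or below any $N_t$. If $r\sigma\le S^\bullet$, then $r=S$.

Every $r\sigma$ is $S$ or compound, so it is not below a variable. We prove $r\sigma\not\le a^\circ$, for all $r$, by induction on $a$, using Lemma 2.1(b). If $a=S$, alternative (i) requires $r^+\sigma\le q$ and (ii) requires $q'\le q$. Both are false.

Let $a=a_1\to_da_2$. Alternative (i) requires $r^+\sigma\le a_2^\circ$, against the induction hypothesis. Alternative (ii) requires $a_1^\circ=C'\to_{-d}B'$ with $|B'|=a_2$, by (3). If $a_1=S$, this gives $a_2=q$, which is excluded. Otherwise it gives $a_1=c\to_{-d}a_2$ for some $c$, which is impossible because $a$ is reduced.

The other assertions follow, since a lift whose result is a variable cannot catch $r\sigma$.

**Claim 2.** If $N_t\le M_r$, then $r=t$.

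The type $M_r$ is obtained by lifts from $S^\bullet$ or from a plain type. By Lemma 2.1(c), $N_t$ is not below this initial type, since its target is $p_t$. So one of the lifts catches $N_t$. By (4) and (3), the result of this lift has value $p_t$. The lifts $\alpha_{r^+}$ and $\beta_{r^+}$, if present, have results whose value belongs to the weighting. The only other lift is $R_+[p_r,p_r]$. Hence $r=t$.

Now assume $r\sigma\le x_s\sigma$. If $r\sigma\le B_s$, Claim 1 gives $B_s=S^\bullet$ and $r=S$, so $(r\Rightarrow x_s)\in\Phi$.

Otherwise a lift in the definition of $x_s\sigma$ catches $r\sigma$. Then $r$ is compound and $r^+\sigma$ is below the result of this lift. By Claim 1, the lift is neither $\gamma_s$ nor any $\alpha_{t_i}$. So it is $\beta_t$ for some $t$ with $(t\Rightarrow x_s)\in\Phi$. By (4), there is a type $Y$ with
$$Z=Y\to_{-d_t}N_t\ \le\ x_r\sigma.$$

The target $p_t$ of $Z$ does not occur in $B_r$. Hence a lift in the definition of $x_r\sigma$ catches $Z$. This lift has direction $-d_t$, and its result is above $N_t$.

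- It is not any $\alpha_{t'}$, since $p_t$ does not occur in $V_{t'}$.
- It is not any $\beta_{t'}$, since Claim 2 would give $t'=t$, and $\beta_t$ has direction $d_t$.

So it is $\gamma_r$, and $N_t\le N_r\le M_r$. By Claim 2, $r=t$. Thus $(r\Rightarrow x_s)\in\Phi$. □

**The associative calculus.** Let $(H,\Phi)$ be a scheme for **L**. Call a type *old* if it is built from $S$ and the variables of $H$.

An *integer weighting* $\omega$ assigns integers to these variables. It is extended by $\omega(S)=1$ and $\omega(A\to_dB)=\omega(B)-\omega(A)$, and additively to sequences. We require $\omega(\Gamma)=\omega(x)$ for all $(\Gamma\Rightarrow x)\in\Phi$. This is a finite system of linear equations over $\mathbb Z$, so it can be solved effectively. Every solution $\tau$ of the scheme gives an integer weighting: let $\omega(x)$ be the coefficient of $S$ in $\#(x\tau)$.

Fix an integer weighting $\omega$. For old types, write $\Gamma\vdash A$ if $\Gamma\Rightarrow A$ is derivable in **L** with cut and with the sequents of $\Phi$ as additional axioms, using old types only. Then $\omega(\Gamma)=\omega(A)$. Put ${\downarrow}A=\{\Gamma:\Gamma\vdash A\}$.

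We shall replace each argument variable by a common upper bound of the sequences which must derive it. Foret [7] studied such bounds as a form of unification. Our task is to choose them so that nothing unwanted becomes provable. The closest precedent is Safiullin's work on admissible rules and unique type assignment [18] (see also [13]), where fresh atoms are used to combine several types into one. We control the bounds by a model.

A *graded model* has three components:

- an alphabet whose letters have *degrees* in the free abelian group on the atoms, the degree of a word being the sum of the degrees of its letters;
- a set $\mathcal W$ of nonempty words, closed under nonempty factors;
- for each atom $p$, a set $\|p\|\subseteq\mathcal W$ of words of degree $p$.

Let $\|A\to_dB\|$ consist of the words $w\in\mathcal W$ of degree $\#B-\#A$ such that
$$u\in\|A\|\ \text{ and }\ w\circ_du\in\mathcal W\quad\text{imply}\quad w\circ_du\in\|B\|.$$
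Put $\|A_1,\ldots,A_n\|=\mathcal W\cap\|A_1\|\cdots\|A_n\|$.

If $\Gamma\Rightarrow A$ is provable in **L**, then $\|\Gamma\|\subseteq\|A\|$. This follows by induction on cut-free proofs. For (R), the degree is correct because the two sides of a provable sequent have equal counts. For (L), the factors which correspond to $\Delta$ and to $(A\to_dB)\circ_d\Delta$ lie in $\mathcal W$, hence in $\|A\|$ and $\|B\|$, respectively.

Closure under factors also lets us unfold iterated divisions. A word $w\in\mathcal W$ of degree $\#B-\#\Gamma$ belongs to $\|B/\Gamma\|$ iff $wu\in\|B\|$ for all $u\in\|\Gamma\|$ with $wu\in\mathcal W$. The same holds symmetrically for $\backslash$.

A graded model is *standard* if it satisfies the following conditions:

- every old type $A$ is a letter of degree $\omega(A)S$;
- the words of $\mathcal W$ with degree in $\mathbb ZS$ are exactly the nonempty sequences of old types;
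- only finitely many atoms occur in degrees.

A nonempty sequence of types $\Gamma$ has *level* $m$ if $[\Gamma]=S^m$.

**Lemma 4.3.** Let $\Gamma_1,\Gamma_2$ have level $m$. In a standard model, let $F\subseteq\mathcal W$ be a set of words of degree $mS$ which includes $\|\Gamma_1\|$ and $\|\Gamma_2\|$. Let $\mathcal P$ be a finite set of atoms containing those of $\Gamma_1,\Gamma_2$ and those occurring in degrees.

Then there are a type $J$ of level $m$ and a standard model such that both sequents $\Gamma_i\Rightarrow J$ are provable, $\|J\|=F$, and all types over $\mathcal P$ keep their interpretations. The type $J$ is computable from $\Gamma_1,\Gamma_2,\mathcal P$ alone.

**Proof:**
Take distinct variables $r,s,z\notin\mathcal P$ and put $A_i=(r/\Gamma_i)/s$. By Lemma 2.3, compute $C$ with $A_1\le C$ and $A_2\le C$. Put
$$Z=C/z,\qquad U=A_1/(Z\backslash C),\qquad V=Z\backslash A_2,\qquad J=s\backslash(V\backslash(U\backslash r)).$$
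The pair $U,V$ is a variant of Lambek's common lower bound [14].

Since $V\le Z\backslash C$, the sequent $U,V\Rightarrow A_1$ is provable. Since $z\le Z\backslash C$ and $A_1\le C$, we have $U\le Z$, so $U,V\Rightarrow A_2$ is provable too. We obtain $U,V,s,\Gamma_i\Rightarrow r$, and then $\Gamma_i\Rightarrow J$. In particular, $J$ has level $m$.

Note that $\#U=\#Z=r-s-z-mS$ and $\#V=\#(Z\backslash C)=z$. Add new letters $\mathsf a,\mathsf b,\mathsf c$ of degrees $\#U,z,s$, respectively. Add to $\mathcal W$ the words
$$\mathsf a,\quad\mathsf b,\quad\mathsf{ab},\quad\mathsf c\Delta,\quad\mathsf{bc}\Delta,\quad\mathsf{abc}\Delta,$$
for all possibly empty sequences $\Delta$ of old types. The set $\mathcal W$ remains closed under factors. Put $\|s\|=\{\mathsf c\}$, $\|r\|=\mathsf{abc}F$ and $\|z\|=\emptyset$, and leave the other atoms unchanged.

Modulo $\mathbb ZS$, the six kinds of new words have the degrees
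$$r-s-z,\quad z,\quad r-s,\quad s,\quad s+z,\quad r.$$
So the model is standard, and $\mathsf a$ and $\mathsf b$ are the only words of their respective degrees. The interpretation of a type over $\mathcal P$ depends only on words whose degrees lie over $\mathcal P$, so it is unchanged.

From $\|\Gamma_i\|\subseteq F$ we get $\mathsf{abc}\in\|r/\Gamma_i\|$, and hence $\mathsf{ab}\in\|A_i\|$, for $i=1,2$. By degrees, $\|Z\backslash C\|\subseteq\{\mathsf b\}$ and $\|Z\|\subseteq\{\mathsf a\}$. It follows that $\|U\|=\{\mathsf a\}$ and $\|V\|=\{\mathsf b\}$.

Thus $\|J\|$ consists of the old sequences $\Delta$ of degree $mS$ with $\mathsf{abc}\Delta\in\|r\|$. This set is $F$. □

**Lemma 4.4.** From an integer weighting one can compute a substitution $\sigma$ such that, for old $\Gamma$ and $A$, the sequent $\Gamma\sigma\Rightarrow A\sigma$ is provable in **L** iff $\Gamma\vdash A$.

**Proof:**
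Call a substitution $\rho$ *faithful* in a standard model if, for every variable $x$ of $H$, the type $x\rho$ has level $\omega(x)$ and $\|x\rho\|={\downarrow}x$. For such $\rho$ and every old type $A$, the type $A\rho$ has level $\omega(A)$, and
$$\|A\rho\|={\downarrow}A.\tag{5}$$
This is the canonical model argument of [4]. By induction and standardness, $\|(A\to_dB)\rho\|$ consists of the old sequences $\Gamma$ of weight $\omega(B)-\omega(A)$ such that $\Delta\vdash A$ implies $\Gamma\circ_d\Delta\vdash B$. Taking $\Delta=A$ shows that each of them belongs to ${\downarrow}(A\to_dB)$. The converse inclusion follows by cut.

Start with the standard model in which $\mathcal W$ consists of the nonempty sequences of old types, $\|S\|={\downarrow}S$, and all variables denote $\emptyset$. Fix a variable $p$. We apply Lemma 4.3 finitely many times. Each time, $\mathcal P$ contains $S$, $p$ and all atoms used so far, so the interpretations already obtained are preserved.

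There are types of every level. Indeed, $S$ has level 1, and if $B$ has level $m$, then $B/S$ and $S/B$ have levels $m-1$ and $1-m$. For each variable $x$ of $H$, choose a type $B$ of level $\omega(x)$. The sequence $p,p\backslash B$ has the same level and denotes $\emptyset$. Apply Lemma 4.3 with this sequence as both $\Gamma_1$ and $\Gamma_2$, and with $F={\downarrow}x$. Call the resulting type $x\rho$. The substitution $\rho$ is faithful.

Let $(\Gamma\Rightarrow x)\in\Phi$. Then $\Gamma\rho$ has level $\omega(x)$, and $\|\Gamma\rho\|\subseteq{\downarrow}x$ by (5) and cut. For each $x$, start from $x\rho$ and join it successively with all these sequences $\Gamma\rho$, using Lemma 4.3 with $F={\downarrow}x$. Call the last type $x\sigma$. If there is no such sequence, put $x\sigma=x\rho$.

In the final model $\sigma$ is faithful. Moreover, $x\rho\le x\sigma$, and $\Gamma\rho\Rightarrow x\sigma$ is provable for all $(\Gamma\Rightarrow x)\in\Phi$. The types do not depend on the sets $F$, so $\sigma$ is computable.

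Each $T_e$ is antitone in its argument variables, and $y_e\sigma=y_e\rho$. Hence $T_e\sigma\le T_e\rho$. The antecedents in $\Phi$ consist of types $T_e$, so by cut all sequents of $\Phi\sigma$ are provable. Consequently, $\Gamma\vdash A$ implies that $\Gamma\sigma\Rightarrow A\sigma$ is provable.

Conversely, if this sequent is provable, then (5) for $\sigma$ gives $\Gamma\in\|\Gamma\sigma\|\subseteq\|A\sigma\|={\downarrow}A$. □

**Proposition 4.1.** In each of **AB**, **NL** and **L**, it is decidable whether a scheme is solvable. Every solvable scheme has a least solution, which can be computed.

**Proof:**
In **AB**, solutions are unifiers. A most general unifier is a least solution, since substitution preserves derivations.

In **NL**, a weighting is necessary by Lemma 4.1. Given one, let $\sigma$ be the completing substitution followed by the substitution of Lemma 4.2. It is a solution. By that lemma and induction on $X$, every type which $H\sigma$ assigns to $X$ is the image of a tail which the completed scheme assigns to $X$. Only the tail $S$ has image $S$. Together with (1), this gives
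$$L_f(H\sigma)=L_f(\Phi).\tag{6}$$
By (1), $\sigma$ is least for f-structures, and hence for p-structures and strings.

In **L**, an integer weighting is necessary. Given one, the substitution $\sigma$ of Lemma 4.4 is a solution. If $T_{e_1}\sigma,\ldots,T_{e_m}\sigma\Rightarrow S$ is provable, then $T_{e_1},\ldots,T_{e_m}\vdash S$. Any solution $\tau$ turns this derivation into a proof of $T_{e_1}\tau,\ldots,T_{e_m}\tau\Rightarrow S$. So $\sigma$ is least. □

## 5. Main results

For a solvable scheme $(H,\Phi)$, let $\sigma_\Phi$ be the least solution computed above. We consider classes $\mathcal G$, closed under renaming of variables, which satisfy two conditions:

(G3) if $G\subseteq G'$ and $G'\in\mathcal G$, then $G\in\mathcal G$;

(G4′) if a scheme $(H,\Phi)$ has a separating solution $\tau$ with $H\tau\in\mathcal G$, then $H\sigma_\Phi\in\mathcal G$.

In all three calculi, every class $\mathcal G_k$ satisfies these conditions. Indeed, if $\tau$ is separating, then $H\sigma_\Phi$ assigns no more types to any word than $H\tau$ does. For the same reason one may impose a separate bound for each word, or a bound on the total number of assignments.

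Define the finite set
$$\mathrm{OUT}^{\mathcal G}(D)=\{H\sigma_\Phi:(H,\Phi)\text{ is a solvable scheme for }D\}\cap\mathcal G.$$

**Theorem 5.1.** Consider **AB** or **NL** with f-structures, p-structures or strings, or **L** with strings. Let $\mathcal G$ satisfy (G3) and (G4′), and let $D$ be a sample.

(a) Every $G\in\mathrm{OUT}^{\mathcal G}(D)$ satisfies $D\subseteq L(G)$. For every $G'\in\mathcal G$ with $D\subseteq L(G')$, there is $G\in\mathrm{OUT}^{\mathcal G}(D)$ with $L(G)\subseteq L(G')$.

(b) The approximations are given by
$$\mathrm{LA}^{\mathcal G}(D)=\bigcap\{L(G):G\in\mathrm{OUT}^{\mathcal G}(D)\},$$
$$\mathrm{UA}^{\mathcal G}(D)=\{X:\mathrm{OUT}^{\mathcal G}(D\cup\{X\})\ne\emptyset\}.$$

(c) If $\mathcal G$ is recursive, then $\mathrm{OUT}^{\mathcal G}(D)$ is computable from $D$, and membership in both approximations is decidable, uniformly in $D$. For $\mathcal G_k$ this is also uniform in $k$.

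**Proof:**
The first claim of (a) is Lemma 3.1(a). Let $G'\in\mathcal G$ and $D\subseteq L(G')$. By Lemma 3.1(b), some scheme for $D$ has a separating solution $\tau$ with $H\tau\subseteq G'$. By (G3), $H\tau\in\mathcal G$. By (G4′), $H\sigma_\Phi\in\mathrm{OUT}^{\mathcal G}(D)$. Since $\sigma_\Phi$ is least,
$$L(H\sigma_\Phi)\subseteq L(H\tau)\subseteq L(G').$$

The first equality of (b) follows from (a). The second follows from (a) applied to $D\cup\{X\}$.

For (c), list the schemes for $D$, apply Proposition 4.1 to each, and test the resulting grammars for membership in $\mathcal G$. Then use (b) and the decidability of $X\in L(G)$. □

Part (a) says that $\mathrm{OUT}^{\mathcal G}$ is an *approximate learning function* in the sense of [5].

For **AB** we recover Theorems 5.1 and 5.3 of [5]. The general form of a grammar used there has one type for each word occurrence in the chosen f-structures, so its partitions are our partitions into entries. Unifiers of a partition and solutions of the corresponding scheme describe the same objects: assignments of one type to each entry under which all these structures receive $S$. Hence condition (G4) of [5] implies (G4′), and the two sets $\mathrm{OUT}^{\mathcal G}(D)$ agree up to renaming.

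We consider an example with rigid grammars. Let $Y_0=\text{sings}$, $Y_{n+1}=(Y_n\ \text{loudly})_2$ and $X_n=(\text{Ann}\ Y_n)_2$. For $D=\{X_0,X_1\}$, the only scheme with one entry per word is
$$\text{Ann}\mapsto y,\qquad\text{sings}\mapsto x_1\backslash S,\qquad\text{loudly}\mapsto x_2\backslash(x_3\backslash S),$$
$$\Phi=\{\,y\Rightarrow x_1,\quad y\Rightarrow x_3,\quad x_1\backslash S\Rightarrow x_2\,\}.$$
In **AB**, unification identifies $x_1$ with $x_3$, and the lower approximation contains every $X_n$. In **NL** it is just $D$, by (6). So the grammars computed in [5] would give a wrong answer for **NL**. Adding $X_2$ to the sample adds the sequent $x_3\backslash S\Rightarrow x_2$, and then the lower approximation in **NL** also consists of all $X_n$.

The next two propositions show how the approximations depend on the calculus.

**Proposition 5.1.** Let $\mathcal G=\mathcal G_k$.

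(a) The lower approximation in **NL** is included in the lower approximation in **AB**.

(b) For p-structures and strings, the upper approximations in **NL** and **AB** coincide.

(c) For every f-language $L$ of a $k$-valued grammar in **NL**, there is a sample $D_0\subseteq L$ such that $\mathrm{LA}^{\mathcal G}(D)=L$ for all samples $D$ with $D_0\subseteq D\subseteq L$.

**Proof:**
(a) Let $G\in\mathcal G_k$ and $D\subseteq L(G)$ in **AB**. Take a scheme and a solution $\tau$ from Lemma 3.1(b). The scheme has at most $k$ entries per word, and $\tau$ also solves it in **NL**. Its least solution in **NL** gives a $k$-valued grammar compatible with $D$, whose f-language is $L_f(\Phi)$. By (1), this is included in the f-language of $G$ in **AB**.

(b) Every derivation in **AB** is a derivation in **NL**, which gives one inclusion. For the other, replace all types of a grammar by their values. The grammar stays $k$-valued.

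Consider a step in **NL** with functor type $A\to_dB$ and argument type $C\le A$, and put $c=|A\to_dB|$. By (2) and (3), either $c=|C|\to_d|B|$ or $|C|=c\to_{-d}|B|$. So the two values reduce to $|B|$ in **AB**, possibly with functor and argument exchanging roles. Thus every p-structure generated in **NL** is generated by the new grammar in **AB**.

(c) The frames of occurrences in members of $L$ have bounded length. So, up to renaming, samples from $L$ have only finitely many schemes with at most $k$ entries per word. Let $K_1,\ldots,K_n$ be the languages $L_f(\Phi)$ of the solvable ones. Choose $D_0\subseteq L$ so that it contains a member of $L\setminus K_i$ whenever this set is nonempty.

If $G\in\mathcal G_k$ and $D_0\subseteq L_f(G)$, then Lemma 3.1(b) and (1) give $D_0\subseteq K_i\subseteq L_f(G)$ for some $i$. By the choice of $D_0$, $L\subseteq K_i$. So $L\subseteq\mathrm{LA}^{\mathcal G}(D)$. The reverse inclusion holds because $L$ is itself a compatible language. □

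The finiteness argument in (c) is the one behind the learnability theorem of [2].

**Proposition 5.2.** In **L**, if $D$ contains no one-word string, then every grammar in $\mathrm{OUT}^{\mathcal G}(D)$ generates a finite language.

**Proof:**
Let $(H,\Phi)$ be a solvable scheme for $D$. Every entry with a main occurrence has a nonempty longest frame, so the types $T_e$ are pairwise distinct. Take the entries and the argument variables as letters. Interpret old types as sets of nonempty words, with the usual left and right divisions, starting from
$$\nu(x)=\{x\}\cup\{e_1\ldots e_m:(T_{e_1},\ldots,T_{e_m}\Rightarrow x)\in\Phi\}$$
for argument variables $x$, from $\nu(y_e)=\{e\}$ for variables $y_e$, and from
$$\nu(S)=\bigcup_{e:\ y_e=S}\{e\}\circ_{d_1}\nu(x_{e,1})\cdots\circ_{d_n}\nu(x_{e,n}).$$

We claim that $\nu(T_e)=\{e\}$. This is clear if $T_e=y_e$. Otherwise $y_e=S$ and $n\ge1$. Then $e\in\nu(T_e)$ by the definition of $\nu(S)$. If $w\in\nu(T_e)$, then $w\circ_{d_1}x_{e,1}\cdots\circ_{d_n}x_{e,n}\in\nu(S)$. The only word of $\nu(S)$ which contains all these variables is $e\circ_{d_1}x_{e,1}\cdots\circ_{d_n}x_{e,n}$. So $w=e$.

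The interpretation therefore satisfies $\Phi$. Hence $T_{e_1},\ldots,T_{e_m}\vdash S$ implies $e_1\ldots e_m\in\nu(S)$. The set $\nu(S)$ is finite, and Lemma 4.4 completes the proof. □

By Theorem 5.1(a), it follows that *every* infinite language of a $k$-valued grammar in **L** without one-word sentences is the union of a strictly ascending chain of finite languages of such grammars. This strengthens the existence of a limit point for **L**, proved in [9].

Buszkowski also asked for examples of lower approximations which are not context-free. One follows directly from known results.

**Proposition 5.3.** For **AB**, strings and $\Sigma=\{a,b,c\}$, there is a sample $D$ with $\mathrm{LA}^{\mathcal G_2}(D)=\{a^nb^nc^n:n\ge1\}$.

**Proof:**
Let $K$ denote the set on the right. It is the intersection of the languages of the 2-valued grammars
$$a\mapsto p/q,\ (p/q)/p;\qquad b\mapsto q;\qquad c\mapsto p\backslash S,\ S\backslash S$$
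and
$$a\mapsto S/p,\ S/S;\qquad b\mapsto p/q,\ (p/q)/p;\qquad c\mapsto q.$$
They generate the strings $a^nb^nc^m$ and $a^mb^nc^n$, respectively, for $m,n\ge1$. So $\mathrm{LA}^{\mathcal G_2}(D)\subseteq K$ for every sample $D\subseteq K$.

The string languages of $\mathcal G_2$ in **AB** have finite elasticity [11]. Equivalently, every set of strings has a finite subset such that any language of the class which includes the subset includes the whole set [5, condition (D′)]. Take for $D$ a nonempty subset of $K$ with this property. □

For **NL** and **L**, least solutions increase the order of types. Our results therefore do not cover Lambek grammars of bounded order, whereas for **AB** such classes satisfy (G4′). We have also not treated empty antecedents or permutation. Whether the approximations are computable in these cases is not settled here.

## References

[1] Béchet, D., Foret, A.: $k$-valued non-associative Lambek categorial grammars are not learnable from strings, *Proceedings of the 41st Annual Meeting of the ACL*, 2003, 351–358.

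[2] Béchet, D., Foret, A.: $k$-valued non-associative Lambek grammars are learnable from generalized functor-argument structures, *Theoretical Computer Science*, **355**(2), 2006, 139–152.

[3] Bonato, R., Retoré, C.: Learning Lambek grammars from proof frames, arXiv:1310.0576, 2013.

[4] Buszkowski, W.: Compatibility of a categorial grammar with an associated category system, *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, **28**, 1982, 229–238.

[5] Buszkowski, W.: Rough sets and learning by unification, *Fundamenta Informaticae*, **75**, 2007.

[6] Buszkowski, W., Penn, G.: Categorial grammars determined from linguistic data by unification, *Studia Logica*, **49**(4), 1990, 431–454.

[7] Foret, A.: Conjoinability and unification in Lambek categorial grammars, in: *New Perspectives in Logic and Formal Linguistics*, Proceedings of the Fifth Roma Workshop, 2001.

[8] Foret, A.: On the computation of joins for non associative Lambek categorial grammars, *Proceedings of the 17th International Workshop on Unification*, 2003.

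[9] Foret, A., Le Nir, Y.: On limit points for some variants of rigid Lambek grammars, in: *Grammatical Inference: Algorithms and Applications*, vol. 2484 of *Lecture Notes in Artificial Intelligence*, Springer, 2002.

[10] Gold, E. M.: Language identification in the limit, *Information and Control*, **10**, 1967, 447–474.

[11] Kanazawa, M.: *Learnable Classes of Categorial Grammars*, CSLI Publications, Stanford, 1998.

[12] Kandulski, M.: The non-associative Lambek calculus, in: *Categorial Grammar* (W. Buszkowski, W. Marciszewski, J. van Benthem, Eds.), J. Benjamins, Amsterdam, 1988.

[13] Kuznetsov, S.: Complexity of the infinitary Lambek calculus with Kleene star, *The Review of Symbolic Logic*, **14**(4), 2021; arXiv:2005.00404.

[14] Lambek, J.: The mathematics of sentence structure, *American Mathematical Monthly*, **65**, 1958, 154–170.

[15] Lambek, J.: On the calculus of syntactic types, in: *Structure of Language and Its Mathematical Aspects* (R. Jakobson, Ed.), AMS, Providence, 1961, 166–178.

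[16] Pawlak, Z.: Rough sets, *International Journal of Computer and Information Sciences*, **11**(5), 1982, 341–356.

[17] Pentus, M.: The conjoinability relation in Lambek calculus and linear logic, *Journal of Logic, Language and Information*, **3**(2), 1994, 121–140.

[18] Safiullin, A. N.: Derivability of admissible rules with simple premises in the Lambek calculus, *Moscow University Mathematics Bulletin*, **62**(4), 2007, 168–171.
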